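# Exponentially many oscillations of Basis Pursuit Denoising in the translation invariant local cosine dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malgouyres and Zeng test their Predual Proximal Point Algorithm (PPPA) on the dictionary of all translates of the $8\times8$ cosine basis, and they ask for convergence rates on the coefficients. This paper shows that, for this very dictionary, the worst case constants in such rates are exponential in the number $N$ of pixels.

For every large square size, we construct an image whose gray levels are integers bounded by an absolute constant. Its Basis Pursuit Denoising coefficients move by at least one unit $2^{\Omega(N)}$ times while the parameter crosses a bounded interval. The order $N$ of the exponent is optimal, and the phenomenon survives every perturbation of the image of norm at most $N^{-46}$.

It follows that a homotopy needs exponentially many segments, even to track the coefficients with constant accuracy. For suitable parameters, Iterative Thresholding started at zero and the first inner loop of the PPPA need exponentially many iterations to approach their solution sets. A second image rules out local linear convergence estimates with subexponential constants for the PPPA with bounded steps, whatever its stopping rules.

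**AMS Classification:** 90C25, 90C31, 90C60, 65K05, 94A08

**Keywords:** Basis Pursuit, local cosine dictionary, regularization path, error bound, lower bound

## 1 Introduction

### 1.1 Recollection on the local cosine problem

Basis Pursuit Denoising (BPDN) [4] approximates an image $b\in\mathbb R^N$ with the columns, or atoms, of a matrix $A$. When the opposite of each atom is also an atom, its penalized and constrained forms are

$$(L_\lambda)\quad \min_{x\ge0}\ \|Ax-b\|_2^2+\lambda\,\mathbf 1^Tx,
\qquad\qquad
(D)\quad \min_{x\ge 0}\ \{\mathbf 1^Tx:\ \|Ax-b\|_2\le\tau\}.$$

Malgouyres and Zeng [14] solve $(D)$ with the PPPA. They prove linear convergence of the reconstructed images $Ax^m$. In their Section 4, they ask for rates on the coefficients, in both the outer and the inner loop. Their benchmark, chosen for its observed difficulty, uses all translates of the $8\times 8$ cosine basis.

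This dictionary looks harmless. It is a tight frame, its atoms have norm one and cover 64 pixels, and its redundancy does not depend on $N$. One may therefore hope that the pathologies known for specially designed matrices do not occur here.

We show that they occur with the largest possible exponential order. Only the image is designed, and it needs a bounded number of bits per pixel. Our results are worst case statements for large $N$. They concern the coefficients, and not the value of the objective.

### 1.2 Existing results

#### 1.2.1 Regularization paths

Mairal and Yu [13] prove that the path of a problem with $p$ variables can have $(3^p+1)/2$ segments. They build the matrix column by column, each new column being sufficiently small. Gärtner, Jaggi and Maria [8] give an exponential example for support vector machines, and Dragović and Gajić [7] study the restrictions imposed by normalized columns.

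Two remedies are known. A random perturbation of the matrix leads to polynomial bounds [12]. Also, on a fixed interval of positive parameters, $O(\varepsilon^{-1/2})$ segments suffice for a relative duality gap $\varepsilon$ [13]. Theorem 1 marks the limits of both. A polynomially small perturbation of the image does not suffice, and the duality gap cannot be replaced by the error on the coefficients. We know of no earlier exponential path bound for a prescribed dictionary of translates of finitely many filters.

#### 1.2.2 Error bounds and linear rates

Iterative Thresholding (IT) [5] converges linearly in finite dimension; see [3, 2]. The general estimate of [2] involves a Hoffman constant [9], as does the Lipschitz stability of linear programs [15]. For convolutional dictionaries, stability is known under conditions of coherence and local sparsity [16]. These results do not determine the worst case constants for a given dictionary. Theorem 2 shows that the relevant error bound constant is $2^{\Theta(N)}$ for the local cosine dictionary.

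#### 1.2.3 Universality

Basis Pursuit is equivalent to linear programming when the matrix is part of the input [18]. The idea of encoding linear systems in the faces of a structured polytope appears in [6, 17]. The idea of doubling a number of pieces with two further inequalities goes back to the Klee–Minty cube and to deformed products [10, 1]. We use both ideas, together with the classical principle of exact penalization (see [11]).

### 1.3 Sketch of the construction

- We exhibit a point of the predual polytope $F=\{d:A^Td\le\mathbf 1\}$ at which three families of atoms are active. All these atoms have entries in $\{0,\pm1/8\}$.
- The linear relations between these atoms run along rows and columns. We use them as wires to draw a linear system with $\Omega(N)$ stages.
- The system iterates the tent map. When $\lambda$ varies, its input sweeps an interval, so its last stage switches exponentially many times. Each switch is tiny in the reconstructed image, but it moves the coefficients by a fixed amount.

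### 1.4 Notation and hypotheses

Images are periodic, of size $n\times n$, and $N=n^2$. The letters $C$ and $\kappa$ denote positive absolute constants, which may change from line to line. We always assume that $n$ exceeds an absolute constant. Intervals of pixels and positions are intervals of integers, and $\operatorname{dist}$ is the Euclidean distance.

The orthonormal cosine basis of $\mathbb R^8$ is given, for $0\le i\le7$, by

$$\phi^0_i=\frac1{\sqrt8},\qquad \phi^\xi_i=\frac12\cos\frac{\xi(2i+1)\pi}{16}\quad(1\le\xi\le7).$$

None of these entries vanishes. The columns $A^j$ of $A$ are the images $\pm\phi^\xi\otimes\phi^{\xi'}$ placed on all blocks $Q_{s,t}=[s,s+7]\times[t,t+7]$. There are $P=128N$ of them, and $AA^T=M^2\,\mathrm{Id}$ with $M^2=128$.

We denote by $\mathcal S_\lambda(b)$ the solution set of $(L_\lambda)$. A vector $x\ge0$ belongs to it if and only if $R=b-Ax$ satisfies

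$$\langle A^j,R\rangle\le\lambda/2\ \text{ for all } j,\quad\text{with equality when }x_j>0. \tag{1}$$

All solutions share the same $R$. If $0<\tau=\|R\|_2<\|b\|_2$, they form the solution set $\mathcal S$ of $(D)$, and the solution of the predual problem is $c^*=2R/\lambda$.

Given $c\in\mathbb R^N$ and $\alpha>0$, the inner loop of the PPPA [14, Table 3] is

$$x\leftarrow\max\big(0,\ x+\rho(A^Td(x)-\mathbf 1)\big),\qquad
d(x)=\frac1{2\alpha}\Big(1-\frac{\tau}{\|U\|_2}\Big)_+U,\quad U=2\alpha c+b-Ax, \tag{2}$$

with $0<\rho<2\alpha/M^2$. This is the projected gradient method on $x\ge0$ for

$$\Phi_{c,\alpha}(x)=\mathbf 1^Tx+\frac1{4\alpha}\big(\|2\alpha c+b-Ax\|_2-\tau\big)_+^2 .$$

A vector $x\ge0$ is a minimizer if and only if $A^Td(x)\le\mathbf 1$, with equality on the support of $x$. All minimizers give the same $d(x)$, which is the next value of $c$. When this vector is nonzero, it determines $Ax$. The initialization in [14] is $x=0$ and $c=b/\|A^Tb\|_\infty$.

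### 1.5 Organization of the paper

Sections 2.1 to 2.3 explain how to draw a linear system with the atoms. The main theorem is stated in Section 2.4 and proved in Section 2.5. Section 3 gives lower bounds for the algorithms, and Section 4 lists open questions.

## 2 Building the images

### 2.1 A point of the predual polytope

Let $w$ be the $4$-periodic sequence with $(w(0),w(1),w(2),w(3))=(1,-1,-1,1)$, so that $\phi^4_i=w(i)/\sqrt8$. Set

$$q=\lfloor (n-10)/8\rfloor,\qquad I=[2,8q+1],\qquad I^+=[1,8q+2].$$

Pixels are written $(i_1,i_2)\in[1,n]^2$. Let $J_0$ index the following atoms, for $(s,t)\in[2,8q-6]^2$, that is, for $Q_{s,t}\subset I^2$:

$$\tfrac18\,1_{Q_{s,t}},\qquad \tfrac18\,w(i_1)1_{Q_{s,t}}\ \ (s\text{ even}),\qquad \tfrac18\,w(i_2)1_{Q_{s,t}}\ \ (t\text{ even}). \tag{3}$$

These are atoms because $w(s+i)=w(s)w(i)$ for even $s$.

**Lemma 1** *There is an image $\bar c$ with $\|\bar c\|_\infty\le1$ such that*

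$$\langle A^j,\bar c\rangle=1\ \ (j\in J_0),\qquad \langle A^j,\bar c\rangle\le1-\kappa\ \ (j\notin J_0).$$

*It equals $(1+w(i_1)+w(i_2))/8$ on $I^2$. Its entries are rational, with a common denominator independent of $n$.*

*Proof.* We first consider

$$\tilde c=\tfrac18\Big(1+\big(w(i_1)+w(i_2)\big)1_{I^+\times I^+}\Big).$$

Fix a block $Q_{s,t}$. Let $Y=\{i\in[0,7]:s+i\in I^+\}$, where $s+i$ is reduced modulo $n$, and define $Y'$ likewise from $t$. The coefficient of $\tilde c$ at the frequency $(\xi,\xi')$ is $1_{\xi=\xi'=0}+\langle\mathbf a_\xi,\mathbf a'_{\xi'}\rangle$, where

$$\mathbf a_\xi=\frac1{\sqrt8}\sum_{i\in Y}\phi^\xi_i\,\big(w(s+i),\,1\big),\qquad
\mathbf a'_{\xi'}=\frac1{\sqrt8}\sum_{i\in Y'}\phi^{\xi'}_i\,\big(1,\,w(t+i)\big).$$

Let $X_\pm$ be the sum of the $\phi^\xi_i$ over the $i\in Y$ with $w(s+i)=\pm1$. Each sum has at most four terms, so

$$\|\mathbf a_\xi\|_2^2=\frac{X_+^2+X_-^2}{4}\le\sum_{i\in Y}(\phi_i^\xi)^2\le1 .$$

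The last inequality is strict unless $Y=[0,7]$. The same holds for $\mathbf a'_{\xi'}$.

Suppose that the block is not contained in $I^+\times I^+$. Then all its coefficients with $(\xi,\xi')\ne(0,0)$ have modulus less than 1. Read from either end of $I^+$, the sequence $w$ begins with $-1,-1,1,1$. Its sum over the intersection of $I^+$ with a window of length 8 therefore lies in $[-2,0]$. Hence the coefficient at $(0,0)$ lies in $[1/2,1]$.

Suppose now that the block is contained in $I^+\times I^+$. The coefficient at $(0,0)$ is 1, and those with $\xi\xi'\neq0$ vanish. For $\xi\ne0$, the coefficient at $(\xi,0)$ is the scalar product of the unit vectors $\phi^\xi$ and $w(s+\cdot)/\sqrt8$. For even $s$, the latter is $w(s)\phi^4$. For odd $s$, it is nonconstant and its first two entries are equal. It is then not proportional to any $\phi^\xi$, since $\phi^\xi_0=\phi^\xi_1$ only for $\xi=0$. The frequencies $(0,\xi')$ are treated symmetrically.

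Thus $\tilde c\in F$, and all atoms of $J_0$ are active. Any other active atom is either a positive constant atom, or an oscillating atom of the form (3) whose block lies in $I^+\times I^+$ but not in $I^2$.

Let $f=3+w(i_1)+w(i_2)$ outside $I^2$, and $f=0$ on $I^2$. Each of these other active atoms has a positive scalar product with $f$. For a constant atom, this holds because $f\ge1$ outside $I^2$. For an atom $w(i_1)1_{Q_{s,t}}/8$, the evenness of $s$ gives $[s,s+7]\subset I$. So $Q_{s,t}\setminus I^2$ is one row of eight pixels, and the scalar product is 1. The third family is symmetric.

The restrictions of $(\tilde c,f)$ to a block range over a finite set independent of $n$. We can therefore take $\bar c=\tilde c-\varepsilon f$ for a small absolute rational $\varepsilon>0$. $\square$

### 2.2 The relations between the active atoms

Let $E$ be the span of the atoms (3). For an image $\delta$, put $\sigma(\delta)=(\langle A^j,\delta\rangle)_{j\in J_0}$. We write a vector of $\mathbb R^{J_0}$ as three arrays $(p,r,r')$, in the order of (3). The blocks with $s\equiv t\equiv2\pmod 8$ tile $I^2$, so

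$$\langle\bar c,\delta\rangle=\sum_{s\equiv t\equiv2\ (8)}(p+r+r')(s,t)\qquad\text{for }\delta\in E,\ \ (p,r,r')=\sigma(\delta). \tag{4}$$

Define the *levels* $H=r-w(s)p$, for even $s$, and $H'=r'-w(t)p$, for even $t$. Let $V$ be the space of triples satisfying, wherever the terms are defined,

$$\begin{aligned}
H(s+2,t)-H(s,t)&=2w(s)\,p(s+1,t)&&(s\text{ even}),\\
H'(s,t+2)-H'(s,t)&=2w(t)\,p(s,t+1)&&(t\text{ even}).
\end{aligned} \tag{5}$$

Along a row or a column, the level thus rises by $2p$ at positions congruent to 1 modulo 4. It falls by $2p$ at positions congruent to 3.

**Lemma 2** *The map $\sigma$ is a bijection from $E$ onto $V$, and $\|\delta\|_2\le Cn^4\|\sigma(\delta)\|_\infty$ for $\delta\in E$.*

*Proof.* Fix $t$ and set $y_i=\frac18\sum_{i_2=t}^{t+7}\delta(i,i_2)$. Then $p(s)-p(s+1)=y_s-y_{s+8}$. For even $s$ we have $w(s+1)=-w(s)$, and hence

$$r(s)-r(s+2)=w(s)\big(p(s)-2p(s+1)+p(s+2)\big).$$

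This is the first relation in (5). The second is symmetric. The map $\sigma$ is injective on $E$ by the definition of $E$.

Conversely, let $(p,r,r')\in V$. In dimension one, any sequence of moving sums of length 8 can be realized: set the first seven entries to zero and use $y_{s+8}=y_s+p(s+1)-p(s)$. This increases the supremum norm by a factor at most $Cn$. Doing so in both directions gives an image $\delta_1$ with the required array $p$.

By (5), the error on $r$ then depends only on $t$. An image of the form $w(i_1)y(i_2)$ has $p=r'=0$, and its array $r$ is the moving sum of $y$. Adding such an image corrects $r$, and we correct $r'$ in the same way. The resulting image has supremum norm at most $Cn^3\|(p,r,r')\|_\infty$. Its orthogonal projection onto $E$ has the required properties. $\square$

### 2.3 Drawing a linear system

A *chain of length $\ell$* is a linear system $Bz=0$ with integer coefficients of modulus at most 8, whose unknowns and equations are divided into $\ell$ successive stages. Each stage has at most 8 unknowns and 8 equations. Each equation involves only unknowns of its own stage and of the preceding one.

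**Proposition 1** *There is an absolute constant $C_0$ with the following property. For every chain of length $\ell\le N/C_0$, there are a set $Z\subset J_0$, an index $j(v)\in J_0$ for each unknown $v$, and a nonnegative matrix $\Lambda$ with rows indexed by $J_0$, such that:*

1. *For all $z$, we have $(\Lambda z)_Z=0$, $(\Lambda z)_{j(v)}=z_v$ and $\|\Lambda z\|_1\le C\|z\|_1$.*
2. *If $Bz=0$, there is a unique $\delta(z)\in E$ with $\sigma(\delta(z))=\Lambda z$. If moreover $z\ge0$, then $\langle\bar c,\delta(z)\rangle\ge\|z\|_\infty$.*
3. *For any image $\delta$, the vector $z=z(\delta)$ defined by $z_v=\sigma_{j(v)}(\delta)$ satisfies*
$$\|Bz\|_1+\|\sigma(\delta)-\Lambda z\|_1\le C\|\sigma_Z(\delta)\|_1 .$$

*Proof.* Add seven copies of each unknown, with equations stating that they equal the original. Replace each multiple of an unknown by a sum of distinct copies, the original included. The new system has coefficients in $\{0,\pm1\}$, and at most 64 unknowns and 64 equations per stage. Every unknown occurs in an equation. The new residual controls both the original residual and the differences between copies. It is therefore enough to treat the new system, and to compose its matrix $\Lambda$ with the copying map.

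*The drawing.* Arrange the stages along a snake in the cells $(a_1,a_2)\in[4,3+\lceil\sqrt\ell\,\rceil]^2$, so that successive stages are adjacent. In each stage, number the unknowns, and separately the equations, with distinct integers in $[0,63]$. An object numbered $i$ in the cell $(a_1,a_2)$ receives the label

$$o=i+64\,(a_1\bmod8)+512\,(a_2\bmod 8).$$

Put $W=2^{15}$, so that $8o+3<W$.

- An unknown $v$ is drawn as the boundary of the rectangle $[s_v^-,s_v^+]\times[t_v^-,t_v^+]$. Here $s_v^-=W(a_1-2)+8o+1$ and $s_v^+=W(a_1+2)+8o+3$. The numbers $t_v^\pm$ are given by the same formulae with $a_2$.
- An equation $e$ is drawn as the segment $\{s_e\}\times[W(a_2-3),W(a_2+4)]$, where $s_e=Wa_1+8o+2$. We also set $t_e=Wa_2+2$.

For $C_0$ large, the drawing lies in the interior of $[2,8q-6]^2$. Two sides or segments on the same line come from objects with the same label. Their cells differ by a nonzero multiple of 8 along this line, so they are at distance at least $W$.

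If $B_{ev}\ne0$, then $s_v^-<s_e<s_v^+$ and $t_v^-<t_e<t_e+2<t_v^+$, and the segment of $e$ crosses both horizontal sides of $v$. We define a *contact* at $(s_e,t_v^-)$ if $B_{ev}=1$, and at $(s_e,t_v^+)$ if $B_{ev}=-1$.

*The matrix.* We define $\Lambda z=(p,r,r')$ as follows, all unlisted entries being zero.

- $p=z_v$ at the four corners of $v$, and $p=2z_v$ at its contacts.
- $r=2z_v$ at the even positions of the horizontal sides of $v$, except at its contacts.
- $r'=2z_v$ at the even positions of the vertical sides of $v$.
- At the even positions of the segment of $e$,
$$r'(s_e,t)=\begin{cases}4\sum\{z_v:\ B_{ev}=1,\ t_v^-<t\}&\text{if }t\le t_e,\\[2pt] 4\sum\{z_v:\ B_{ev}=-1,\ t_v^+>t\}&\text{if }t>t_e.\end{cases}$$

Let $Z$ index the zero rows of $\Lambda$, and let $j(v)$ index the entry $p(s_v^-,t_v^-)$. Point (1) follows, since each unknown affects a bounded number of entries.

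*Point (2).* At a contact we have $w(s_e)=-1$. So $H=2z_v$ at all even positions of the horizontal sides of $v$, and $H=0$ off the horizontal sides. In a row, the only odd positions where $p$ can be nonzero are the corners. Since $s_v^-\equiv1$ and $s_v^+\equiv3\pmod4$, the row relations (5) hold.

Since $p$ vanishes for even $t$, we have $H'=r'$. The column relations hold in the same way, except possibly between $(s_e,t_e)$ and $(s_e,t_e+2)$. There the defect is $\pm4(Bz)_e$. Hence $Bz=0$ implies $\Lambda z\in V$, and Lemma 2 provides $\delta(z)$.

If also $z\ge0$, all terms of (4) are nonnegative. For each equation $e$, one of them is $r'(s_e,t_e)=2\sum_v|B_{ev}|z_v$. This proves point (2).

*Point (3).* Let $\tilde\sigma=\sigma(\delta)-\Lambda z$. This vector agrees with $\sigma(\delta)$ on $Z$ and vanishes at each $j(v)$. It satisfies (5), apart from the defects $\pm4(Bz)_e$. Call a quantity *controlled* if it is a linear combination, with bounded coefficients, of entries of $\sigma_Z(\delta)$ located within a bounded distance of it. Below, $p,r,r',H,H'$ refer to $\tilde\sigma$.

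Follow the side $t=t_v^-$, starting from $s=s_v^--1$. At this starting position, $p$ and $r$ are indexed by $Z$, so $H$ is controlled. At the first corner $p=0$, and at the odd positions inside the side $p$ is indexed by $Z$. By (5), $H$ is controlled along the whole side. At each even position, one of $p,r$ is indexed by $Z$, so the other is controlled too. Finally $H(s_v^++1,t_v^-)$ is controlled, and (5) then controls $p$ at the second corner.

Apply the same argument to the two vertical sides, starting from these two corners, and then to the last side. All entries of $p$ are now controlled. Follow the segment of each equation $e$ from its two ends, up to $t_e$ and down to $t_e+2$. This controls $r'$ on the segment, and then the defect $(Bz)_e$.

Each entry of $\sigma_Z(\delta)$ has been used a bounded number of times. Summing gives point (3). $\square$

### 2.4 The main statement

**Theorem 1** *Let $A$ be the local cosine dictionary, and let $n$ be large enough.*

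1. *There is an image $b_0\in\mathbb Z^N$ with $\|b_0\|_\infty\le C$ and the following property. For every $b$ with $\|b-b_0\|_2\le N^{-46}$, there are $L\ge2^{\kappa N}$ parameters $1\le\lambda_1<\dots<\lambda_L\le C$, at which the solutions are nonzero, such that*
$$\|x-x'\|_\infty\ge1\qquad\text{for all } l<L,\quad x\in\mathcal S_{\lambda_l}(b),\quad x'\in\mathcal S_{\lambda_{l+1}}(b). \tag{6}$$
2. *For any image $b$, parameters $1\le\lambda_1<\dots<\lambda_L$ satisfying (6) obey $L\le(1+\|b\|_2^2)\,2^{128N}$.*

Since (6) concerns all solutions, no rule for choosing among them can avoid the oscillations.

### 2.5 Proof of Theorem 1

#### 2.5.1 A chain which iterates the tent map

Let $k_0$ be the least integer such that $\eta=4^{-k_0}\le n^{-30}$. Let $\ell=\lfloor N/C_0\rfloor-1$ and $k=\ell-k_0$, so that $k\ge\kappa N$. We consider the chain, with stages $0,\dots,\ell$,

$$\begin{aligned}
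&y_0+u_0=h_0,\\
&4y_i=y_{i-1},\quad 4h_i=h_{i-1}&&(1\le i\le k_0),\\
&4y_i+u_i=y_{i-1},\quad 4y_i+u_i'=h_{i-1}-y_{i-1},\quad 8h_i=h_{i-1}&&(k_0<i\le\ell).
\end{aligned} \tag{7}$$

A nonnegative solution is called *tight* if $u_iu_i'=0$ for all $i>k_0$. This means that $4y_i=\min(y_{i-1},h_{i-1}-y_{i-1})$.

Each pair $(y_0,u_0)\in\mathbb R_+^2$ extends to exactly one tight solution, and this solution satisfies $\|z\|_1\le Ch_0$. When $h_0>0$, we put $\theta=y_0/h_0\in[0,1]$. Then

$$y_i/h_i=T^{\,i-k_0}(\theta)\quad(i\ge k_0),\qquad\text{where } T(\theta)=2\min(\theta,1-\theta). \tag{8}$$

We introduce two linear costs,

$$g_1(z)=y_{k_0}-\sum_{i>k_0}y_i,\qquad g_2(z)=h_{k_0}-y_{k_0}-\sum_{i>k_0}y_i .$$

A tight solution satisfies $\sum_{i>k_0}y_i\le\frac\eta3\min(y_0,u_0)$, and therefore

$$\tfrac23\eta\,y_0\le g_1(z)\le\eta\,y_0,\qquad \tfrac23\eta\,u_0\le g_2(z)\le\eta\,u_0. \tag{9}$$

**Lemma 3** *Let $z\ge0$ be any vector, and let $\hat z$ be the tight solution with the same $(y_0,u_0)$. For $g=g_1$ and $g=g_2$,*

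$$g(z)-g(\hat z)\ge\kappa\|z-\hat z\|_1-C\|Bz\|_1 .$$

*Proof.* Let $\varrho_i$ be the $l^1$ norm of the residual at stage $i$, and let $\varrho=\sum_i\varrho_i$. Write $\Delta$ for the differences between the entries of $z$ and $\hat z$. The linear recursions in (7) contract by a factor at least 4, so

$$\sum_i|\Delta h_i|\le2\varrho,\qquad\sum_{i\le k_0}|\Delta y_i|\le\varrho .$$

For $i>k_0$, the inequalities $u_i,u_i'\ge0$ give $4y_i\le\min(y_{i-1},h_{i-1}-y_{i-1})+\varrho_i$. Hence

$$4(\Delta y_i)_+\le|\Delta y_{i-1}|+|\Delta h_{i-1}|+\varrho_i .$$

Put $X=\sum_{i>k_0}|\Delta y_i|$ and $X_+=\sum_{i>k_0}(\Delta y_i)_+$. Summation gives $4X_+\le X+4\varrho$, so

$$g(z)-g(\hat z)\ge X-2X_+-3\varrho\ge X/2-5\varrho .$$

Finally, the equations containing $u_i$ and $u'_i$ give $\|z-\hat z\|_1\le C(X+\varrho)$. $\square$

#### 2.5.2 Two candidate images

Apply Proposition 1 to (7). For $\iota\in\{1,2\}$ and a positive integer $\Theta$, define $\gamma_\iota\in E$ by

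$$\langle\gamma_\iota,\delta\rangle=g_\iota(z(\delta))+\Theta\sum_{j\in Z}\sigma_j(\delta).$$

Let $\mathcal K=\{\delta\in E:\sigma(\delta)\ge0\}$. For $\delta\in\mathcal K$, put $z=z(\delta)$ and $\hat\delta=\delta(\hat z)\in\mathcal K$. By Lemma 3 and Proposition 1(3), we can fix an absolute constant $\Theta$ such that

$$\langle\gamma_\iota,\delta-\hat\delta\rangle\ge\kappa\big(\|z-\hat z\|_1+\|\sigma_Z(\delta)\|_1\big).$$

By points (1) and (3) of the proposition, the sum in parentheses is at least $\kappa\|\sigma(\delta-\hat\delta)\|_1$. With $K=n^5$, Lemma 2 gives

$$\langle\gamma_\iota,\delta-\hat\delta\rangle\ge\frac{\|\delta-\hat\delta\|_2}{K}\quad(\delta\in\mathcal K),\qquad\quad \|\delta(z)\|_2\le Kh_0\quad(z\text{ tight}). \tag{10}$$

Together with (9), this shows that $\langle\gamma_\iota,\cdot\rangle\ge0$ on $\mathcal K$.

The image $b_0$ will be a multiple of $\bar c+\gamma_1$ or of $\bar c+\gamma_2$. Each $\gamma_\iota$ is a combination of the atoms (3) with bounded integer coefficients, and each pixel meets a bounded number of atoms. Both candidates therefore have bounded entries, with an absolute common denominator.

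#### 2.5.3 Their regularization paths

We study $(L_\lambda)$ for

$$b=\bar c+\gamma_\iota+\omega,\qquad\lambda=2(1+\mu),\qquad\|\omega\|_2\le\eta^3,\qquad\eta^2\le\mu\le\eta^{1/2}.$$

Put $a=\mu\bar c-\omega$, so that $\|a\|_2\le2\mu n$. Let $\delta$ be the projection of $a-\gamma_\iota$ onto the cone $\mathcal K$. It depends continuously on $\mu$, and

$$\langle\delta-a+\gamma_\iota,\delta'\rangle\ge0\quad\text{for all }\delta'\in\mathcal K,\quad\text{with equality for }\delta'=\delta. \tag{11}$$

The equality case gives

$$\|\delta\|_2\le2\mu n,\qquad\langle\gamma_\iota,\delta\rangle\le2\mu n\|\delta\|_2. \tag{12}$$

*The projection describes the solutions.* Let $P_E$ be the orthogonal projection onto $E$. By (11) and Farkas' lemma, there is $x\ge0$ with

$$Ax=\delta-P_Ea+\gamma_\iota,\qquad\operatorname{supp}x\subset\{j\in J_0:\sigma_j(\delta)=0\}. \tag{13}$$

Its residual is $R=(1+\mu)\bar c-\delta-(a-P_Ea)$. For $j\in J_0$, we get $\langle A^j,R\rangle=\lambda/2-\sigma_j(\delta)$. For $j\notin J_0$, Lemma 1 gives

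$$\langle A^j,R\rangle\le(1+\mu)(1-\kappa)+4\mu n<\lambda/2 .$$

So $x$ satisfies (1). Since the residual is unique, every solution of $(L_\lambda)$ satisfies (13).

*The projection is tight.* By (10), (11) and (12),

$$0\le\langle\delta-a+\gamma_\iota,\hat\delta-\delta\rangle\le(4\mu n-1/K)\,\|\hat\delta-\delta\|_2 .$$

Since $4\mu nK\le4n^{-9}<1$, we have $\delta=\hat\delta$. Thus $\delta=\delta(z)$ for a tight solution $z$.

*It does not vanish.* Let $z^\circ$ be the tight solution with $(y_0,u_0)=(0,1)$ if $\iota=1$, and $(y_0,u_0)=(1,0)$ if $\iota=2$. By (9), $g_\iota(z^\circ)=0$. Using $\delta'=\delta(z^\circ)$ in (11), and then Proposition 1(2), we obtain

$$K\|\delta\|_2\ge\langle a,\delta(z^\circ)\rangle\ge\mu-K\eta^3\ge\mu/2 .$$

By (10), the entry $h_0$ of $z$ satisfies

$$h_0\ge\mu/(2K^2). \tag{14}$$

In particular, $\theta=y_0/h_0$ is a continuous function of $\mu$.

*The ratio $\theta$ sweeps an interval.* Take first $\mu=\eta^2$. For $\iota=1$, the relations (9), (10) and (12) give $\frac23\eta y_0\le2\eta^2nKh_0$. So $\theta\le3\eta nK\le1/8$. For $\iota=2$, they give $\theta\ge7/8$.

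Take now $\mu=\eta^{1/2}$. Let $\bar\delta$ and $\bar\theta$ correspond to $\iota=1$ and $\omega=0$. Adding the conditions (11) for $\delta$ and $\bar\delta$ gives

$$\|\delta-\bar\delta\|_2^2\le\langle\gamma_1-\gamma_\iota-\omega,\ \delta-\bar\delta\rangle .$$

On the solutions of (7), we have $g_1-g_2=\eta(2y_0-h_0)$. Moreover, $y_0$ and $h_0$ are scalar products with unit atoms. Hence $\|\delta-\bar\delta\|_2\le4\eta$, and (14) yields

$$|\theta-\bar\theta|\le8\eta/h_0\le16K^2\eta^{1/2}\le1/8 .$$

We now fix $\iota=1$ if $\bar\theta\ge1/2$, and $\iota=2$ otherwise. This choice does not depend on $\omega$. As $\mu$ increases, $\theta$ crosses $[1/8,3/8]$ in the first case, and $[5/8,7/8]$ in the second.

#### 2.5.4 Proof of Theorem 1, point (1)

The map $T^{k-1}$ sends each dyadic interval of length $2^{1-k}$ onto $[0,1]$, and $\theta$ crosses $L=2^{k-3}$ such intervals. By (8) and the intermediate value theorem, there are $\mu_1<\dots<\mu_L$ at which $y_{\ell-1}/h_{\ell-1}$ equals $1/4$ and $3/4$ alternately. In the first case $y_\ell>0$ and $u'_\ell>0$. In the second, $y_\ell>0$ and $u_\ell>0$.

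Let $\zeta$ be the vector with $y_\ell=-1$, $u_\ell=u_\ell'=4$ and all other entries zero. Then $B\zeta=0$, $g_\iota(\zeta)=1$, $\|\Lambda\zeta\|_1\le C$ and $\|\delta(\zeta)\|_2\le K$. For any solution $x$ at $\mu_l$, (13) gives

$$\sum_{j\in J_0}x_j(\Lambda\zeta)_j=\langle Ax,\delta(\zeta)\rangle=1+\langle\delta-a,\delta(\zeta)\rangle\ge1-4\mu_lnK\ge\tfrac12. \tag{15}$$

In particular $x\ne0$.

Let $x'$ be any solution at $\mu_{l+1}$, and let $j$ satisfy $(\Lambda\zeta)_j\ne0$. Row $j$ of the nonnegative matrix $\Lambda$ then has a positive entry in one of the columns $y_\ell,u_\ell,u_\ell'$. Each of these three unknowns is positive at $\mu_l$ or at $\mu_{l+1}$. Hence $\sigma_j(\delta)>0$ at one of the two parameters, and (13) gives $x_jx_j'=0$. It follows that $x_j\le|x_j-x_j'|$. From (15), we conclude that

$$\tfrac12\le\|\Lambda\zeta\|_1\,\|x-x'\|_\infty\le C\|x-x'\|_\infty .$$

Multiplying $b$ and $\lambda$ by the same factor multiplies the solutions by this factor. We take $b_0=\Xi(\bar c+\gamma_\iota)$, where the absolute integer $\Xi\ge2C$ clears the denominators. This gives (6), with parameters in $[2\Xi,4\Xi]$. The admissible perturbations fill a ball of radius $\Xi\eta^3\ge n^{-90}/64\ge N^{-46}$. $\square$

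#### 2.5.5 Proof of Theorem 1, point (2)

Choose $x^{(l)}\in\mathcal S_{\lambda_l}(b)$. Comparison with $x=0$ shows that all its entries lie in $[0,\|b\|_2^2]$.

Suppose that $x^{(l)}$ and $x^{(l')}$ have the same support, with $l<l'$. Their affine interpolation in $\lambda$ satisfies (1) on $[\lambda_l,\lambda_{l'}]$. Applying (6) along this segment gives

$$l'-l\le\|x^{(l')}-x^{(l)}\|_\infty\le\|b\|_2^2 .$$

So each of the $2^P$ supports occurs at most $1+\|b\|_2^2$ times. $\square$

## 3 Consequences for the algorithms

### 3.1 The homotopy, the IT and the inner loop of the PPPA

Write $A=[A_0,-A_0]$, so that $\|A_0\|^2=64$. The IT acts on signed coefficients. It applies the soft thresholding of level $\rho\lambda/2$ to $x+\rho A_0^T(b-A_0x)$. A solution of $(L_\lambda)$ never uses two opposite atoms, so (6) also holds for signed coefficients.

**Corollary 1** *Let $b$ and $\lambda_1,\dots,\lambda_L$ be as in Theorem 1(1).*

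1. *Every piecewise affine curve which stays within $l^\infty$ distance $1/3$ of $\mathcal S_\lambda(b)$ on $[\lambda_1,\lambda_L]$ has at least $2^{\kappa N}$ pieces.*
2. *For every step $0<\rho\le1/32$, there is $\lambda\in[\lambda_1,\lambda_L]$ for which the IT, started at zero, stays at distance at least $1/3$ from its solution set during $2^{\kappa N}$ iterations.*
3. *For every $0<\alpha\le\lambda_1/4$ and $0<\rho<2\alpha/M^2$, there is $\tau\in(0,\|b\|_2)$ with the following property. The loop (2), started at $x=0$ with $c=b/\|A^Tb\|_\infty$, stays at distance at least $1/3$ from the minimizers of $\Phi_{c,\alpha}$ during $2^{\kappa N}$ iterations.*

By enlarging $\Xi$, point (3) can be made to cover any fixed bounded range of $\alpha$.

*Proof.* (1) The values of the curve at consecutive $\lambda_l$ differ by at least $1/3$ in the $l^\infty$ norm. Their entries lie in $[-1/3,\|b\|_2^2+1/3]$. One affine piece therefore contains at most $3\|b\|_2^2+3\le CN$ of the $\lambda_l$.

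(2) Choose two consecutive parameters $\lambda,\lambda'$ among the $\lambda_l$ with $|\lambda-\lambda'|\le C/(L-1)$. The two iteration maps are nonexpansive, and they differ everywhere by at most $Cn|\lambda-\lambda'|$. After $k$ iterations, the two runs thus differ by at most $Ckn/(L-1)$. This is at most $1/3$ for some $k\ge2^{\kappa N}$.

By (6), one of the two iterates is then at distance at least $1/3$ from its solution set. Solutions are fixed points, so this distance is nonincreasing along the run. The bound therefore holds at all earlier iterations.

(3) Put $\beta=1+2\alpha/\|A^Tb\|_\infty$, so that $2\alpha c+b=\beta b$. Let $R_\lambda$ be the residual of $(L_\lambda)$, and set

$$\tau(\lambda)=(\beta-4\alpha/\lambda)\,\|R_\lambda\|_2 .$$

Since the solutions are nonzero, we have $\lambda<2\|A^Tb\|_\infty$. Thus $0<\beta-4\alpha/\lambda<1$ and $0<\tau(\lambda)<\|b\|_2$.

For $\tau=\tau(\lambda)$ and $x\in\mathcal S_\lambda(b)$, formula (2) gives $d(\beta x)=2R_\lambda/\lambda\neq0$. By (1), the minimizers of $\Phi_{c,\alpha}$ are exactly the points of $\beta\mathcal S_\lambda(b)$. For $\lambda,\lambda'$ as above, these two sets are at distance at least 1.

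By (1), $2R_\lambda/\lambda$ is the projection of $2b/\lambda$ onto $F$. Since $0\in F$ and $\|b\|_2\le Cn$, we get $|\tau(\lambda)-\tau(\lambda')|\le Cn|\lambda-\lambda'|$.

The vector $d$ in (2) is $1/(2\alpha)$-Lipschitz in $U$ and in $\tau$. The two projected gradient maps are therefore nonexpansive, and they differ by at most $Cn|\lambda-\lambda'|$. We conclude as in point (2). $\square$

### 3.2 The constants in a convergence rate for the PPPA

Point (1) of the next theorem turns the rate on $Ax^m$ in [14, Theorem 1] into a rate on $\operatorname{dist}(x^m,\mathcal S)$. It is an explicit form of a classical error bound [9, 15]. Point (2) shows that its exponential constant is unavoidable. Point (3) applies to the complete algorithm.

**Theorem 2** *Let $A$ be the local cosine dictionary, and let $x^*$ denote a solution of $(D)$.*

1. *For all $b$, $0<\tau<\|b\|_2$, $c$ and $\alpha>0$, every minimizer $x$ of $\Phi_{c,\alpha}$ satisfies*
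$$\operatorname{dist}(x,\mathcal S)\le2^{43N}\|Ax-Ax^*\|_2 .$$

*For $n$ large enough, there are $b\in\mathbb Z^N$ with $\|b\|_\infty\le C$, and $\tau\in(0,\|b\|_2)$, for which the following also hold.*

2. *For every $\alpha>0$, there is $c$ with $2\alpha\|c-c^*\|_2\le2^{-\kappa N}$ such that every minimizer $x$ of $\Phi_{c,\alpha}$ satisfies*
$$\|Ax-Ax^*\|_2\le2^{-\kappa N}\qquad\text{and}\qquad\operatorname{dist}(x,\mathcal S)\ge1 .$$
3. *For every $0<\varepsilon\le2^{-\kappa N}$, there is $x^0\ge0$ with $\operatorname{dist}(x^0,\mathcal S)=\varepsilon$ and the following property. Let*
$$x^{i+1}=\max\big(0,\ x^i+\rho_i(A^Td^i-\mathbf 1)\big),$$
*with arbitrary $\rho_i\ge0$ and $d^i\in\mathbb R^N$. If $\operatorname{dist}(x^k,\mathcal S)\le\varepsilon/2$, then*
$$\sum_{i<k}\rho_i\|d^i-c^*\|_2\ge2^{\kappa N-1}\varepsilon .$$

To interpret point (3), number all inner iterations of the PPPA consecutively. Allow any stopping rules and any parameters $\alpha_m$, with steps at most $\bar\rho$. Even if the algorithm is given $c^0=c^*$, an estimate

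$$\operatorname{dist}(x^k,\mathcal S)+\|d^k-c^*\|_2\le\Gamma\,\vartheta^k\operatorname{dist}(x^0,\mathcal S),\qquad0<\vartheta<1,$$

valid for all $x^0$ near $\mathcal S$, requires $\bar\rho\,\Gamma/(1-\vartheta)\ge2^{\kappa N-1}$.

### 3.3 Proof of Theorem 2

#### 3.3.1 Proof of Theorem 2, point (1)

The entries of $16A$ are algebraic integers of the totally real field $\mathbb Q(\cos(\pi/16))$, which has degree 8. Their conjugates have modulus at most 4, and each column has 64 nonzero entries.

Let $G$ be the Gram matrix of $k\le N$ independent atoms. The number $\det(256\,G)$ is a nonzero algebraic integer. By Hadamard's inequality, its conjugates have modulus at most $2^{10k}$. The product of its images under the eight embeddings has modulus at least 1, so $\det G\ge2^{-78k}$. The eigenvalues of $G$ are at most $M^2=2^7$. The least of them is therefore at least $2^{-85N}$.

Consider the polyhedron of vectors $u$ such that $Au=A(x^*-x)$ and each $u_j$ is zero or has the sign of $x_j^*-x_j$. It contains $x^*-x$ and contains no line. Its vertices are supported on independent atoms. We can thus write $x^*-x=u+u'$, where $u$ is a convex combination of vertices, $Au'=0$, and $u'$ obeys the same sign conditions. The eigenvalue bound gives $\|u\|_2\le2^{43N}\|Ax-Ax^*\|_2$.

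Both $x+u$ and $x+u'$ lie coordinatewise between $x$ and $x^*$, so they are nonnegative. Since $x$ minimizes $\Phi_{c,\alpha}$, we have $\mathbf 1^Tu'\ge0$. Hence $x+u=x^*-u'$ belongs to $\mathcal S$. $\square$

#### 3.3.2 An exponentially flat face

Apply Proposition 1, with $\ell=\lfloor N/C_0\rfloor-1$, to the chain

$$y_0-y_0'=h,\qquad y_i-y_i'=2(y_{i-1}-y'_{i-1})\quad(1\le i\le\ell).$$

Let $z^\circ$ be the solution with $h=0$ and $y_i=y'_i=1$. Put $J=\{j\in J_0:(\Lambda z^\circ)_j=0\}$. This set contains $Z$ and $j(h)$. Since $\Lambda\ge0$, its rows indexed by $J$ involve only the unknown $h$.

Let $\zeta$ be the solution with $h=2^{-\ell}$, $y_i=2^{i-\ell}$ and $y_i'=0$. Then $\|\sigma_J(\delta(\zeta))\|_2\le C2^{-\ell}$.

On the other hand, if $\sigma_J(\delta)=0$, Proposition 1(3) shows that $z(\delta)$ solves the chain with $h=0$. The linear form $\sigma_{j(y_\ell)}-\sigma_{j(y'_\ell)}$ thus vanishes on $\ker\sigma_J$. It has norm at most 2 and equals 1 at $\delta(\zeta)$. So $\operatorname{dist}(\delta(\zeta),\ker\sigma_J)\ge1/2$.

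It follows that the submatrix $A^J$ has a positive singular value at most $C2^{-\ell}$. The corresponding right singular vector, extended by zero, is a unit vector $v$ with

$$\operatorname{supp}v\subset J,\qquad\|Av\|_2\le2^{-\kappa N},\qquad v_J\perp\ker A^J .$$

We will use the following fact:

$$x\ge0,\ \ \operatorname{supp}x\subset J_0,\ \ \operatorname{supp}x'\subset J,\ \ Ax=Ax'\quad\Longrightarrow\quad v^Tx=v^Tx'. \tag{16}$$

Indeed, the scalar product of $Ax=Ax'$ with $\delta(z^\circ)$ gives $\sum_jx_j(\Lambda z^\circ)_j=0$. So $x$ is supported in $J$, and $(x-x')_J\in\ker A^J$.

#### 3.3.3 Proof of Theorem 2, points (2) and (3)

Let $\Xi$ be a positive absolute integer which clears the denominators of $\bar c$ and of the atoms (3). Set

$$x^*=\Xi\,1_J,\qquad b=Ax^*+\Xi\bar c,\qquad\tau=\Xi\|\bar c\|_2 .$$

The image $b$ has bounded integer entries, and $\|b\|_2>\tau$ because $\langle Ax^*,\bar c\rangle>0$. By Lemma 1 and (1), $x^*$ solves $(D)$ and $c^*=\bar c$. Every solution is supported in $J_0$. By (16), $v^Tx=v^Tx^*$ on $\mathcal S$, and so

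$$\operatorname{dist}(x,\mathcal S)\ge|v^T(x-x^*)|\qquad\text{for all }x. \tag{17}$$

For point (2), take $c=\bar c+Av/(2\alpha)$. The vector $x^*+v$ is nonnegative, and (2) gives $d(x^*+v)=\bar c$. It therefore minimizes $\Phi_{c,\alpha}$. Every minimizer $x$ is then supported in $J_0$ and satisfies $Ax=A(x^*+v)$. By (16), $v^T(x-x^*)=1$, and (17) concludes.

For point (3), take $x^0=x^*+\varepsilon v$. By (17), its distance to $\mathcal S$ is $\varepsilon$. Suppose that

$$\sum_{i<k}\rho_i\|d^i-\bar c\|_2<2^{\kappa N-1}\varepsilon\le\tfrac12 .$$

For $j\in J$, we have $x^0_j\ge1/2$ and $\langle A^j,d^i\rangle-1=\langle A^j,d^i-\bar c\rangle$. By induction, the coordinates in $J$ stay positive up to iteration $k$, so the maximum never truncates them. Hence

$$v^T(x^k-x^*)=\varepsilon+\sum_{i<k}\rho_i\langle Av,d^i-\bar c\rangle>\varepsilon/2 .$$

By (17), $\operatorname{dist}(x^k,\mathcal S)>\varepsilon/2$. $\square$

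## 4 Perspectives

- The drawing of Section 2.3 is wasteful, and our constants are far from practical. The theorems give no information at the size $128\times128$ used in [14]. A compact drawing would show at which size the oscillations first appear.
- Theorem 1 tolerates polynomially small noise. We do not know the expected length of the path when each pixel receives independent noise of fixed variance.
- Corollary 1(3) concerns the first inner loop, run without a cap. Theorem 2(3) concerns the complete PPPA from a chosen starting point. We have not proved an exponential bound for the complete PPPA with both the initialization and the stopping rules of [14].
- The construction relies on the constant atom and on the atom of period four. It would be interesting to characterize the finite families of filters whose translates have polynomially long paths for all images.
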